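# Smooth Neural Networks for Sparse Approximation Converge with Five Nodes but Need Not with Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Locally Competitive Algorithm (LCA) is a Hopfield-style network for sparse approximation. Balavoine, Romberg and Rozell conjectured that its trajectories converge even when the critical points of the objective are not isolated. We ask how the answer depends on the number of nodes, and we find the exact threshold for activation functions that are smooth above threshold. With at most five nodes, every bounded trajectory converges, whatever the dictionary, input and activation function. With six nodes, an explicit trajectory oscillates forever. We also show that failure is exceptional at every size. For a fixed activation function, all bounded trajectories converge for every dictionary and almost every input, and for almost every dictionary and every input. None of these results assumes convexity, analyticity or isolated critical points.

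## I. Introduction

Sparse approximation represents a signal by a few atoms of a dictionary. It is a basic tool in signal processing and a model of sensory coding. The Locally Competitive Algorithm (LCA) [2] performs this computation with an analog network that has one node per atom, and its activation function determines the sparsity penalty. The answer is read from the outputs after they settle, so it matters whether they always do.

Balavoine, Romberg and Rozell [1] analyzed the LCA for a broad class of activation functions. Their convergence theorem requires isolated critical points, and they conjectured that this requirement could be dropped. They later treated subanalytic activation functions [3], in the spirit of the theorem of Forti and Tesi on analytic networks [4]. Tang [5] pointed out gaps in the proofs of [1], [3] and gave a complete argument for soft thresholding with a unique minimizer.

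Without analyticity or convexity, known convergence theorems rely on special structure. Examples are a tridiagonal interconnection matrix [6], a linearization whose kernel has dimension at most one [7], and coupling through a single mean field [8]. Some structure is necessary, because a smooth gradient flow can fail to converge already in the plane [9]. The LCA objective has structure of its own: it is a quadratic form plus functions of one variable. This raises a question that we have not found in the literature. *Up to how many nodes does this structure alone force convergence?* The criteria of [6], [7] cover arbitrary weights only for two nodes.

The main contribution of this paper is the answer for smooth activation functions: five. Section II describes the network and the pieces of a limit set on which our analysis takes place. Section III shows that networks with at most five nodes converge, and that larger networks converge when either the dictionary or the input is generic. Section IV constructs a non-convergent network with six nodes. The two longest proofs are in the appendices.

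## II. Background

We first recall the network and then introduce the terms used to describe a trajectory that does not converge.

### A. Sparse Approximation and LCA Structure

Let $y\in\mathbb R^M$ be the input and let $\Phi$ be a dictionary with unit-norm columns $\Phi_1,\dots,\Phi_N$. The objective is
$$V(a)=\tfrac12\|y-\Phi a\|^2+\lambda\sum_n C(a_n).\tag{1}$$
Set $Q=\Phi^T\Phi-\mathrm{Id}$ and $b=\Phi^Ty$. The matrix $Q$ is symmetric with zero diagonal. With unit time constant, the LCA is
$$\dot u=-u-Qa+b,\qquad a_n=T_\lambda(u_n).\tag{2}$$
The activation function $T_\lambda$ is odd, vanishes on $[0,\lambda]$, and equals $f$ on $[\lambda,\infty)$, where
$$f\in C^\infty([\lambda,\infty)),\qquad f(\lambda)=0,\qquad f'>0,\qquad f(u)\le u.\tag{3}$$
These are the conditions of [1], with differentiability strengthened to smoothness. The corners at $\pm\lambda$ remain.

The cost $C$ is even, with $C(0)=0$ and $\lambda C'(a)=u-a$ for $a=f(u)>0$. Put $c(a)=a^2/2+\lambda C(a)$. Then $c'=f^{-1}$ and $c''>0$ for $a>0$, and
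$$V(a)=\tfrac12a^TQa-b^Ta+\sum_n c(a_n)+\tfrac12\|y\|^2.$$
With the residual $r=y-\Phi a$, the fixed points of (2) are characterized by either of the equations
$$u=b-Qa,\qquad u-a=\Phi^Tr.\tag{4}$$

### B. LCA Node Dynamics

Let $\Gamma=\{n:|u_n|>\lambda\}$ be the active set. The outputs are locally Lipschitz in time, and for almost every $t$,
$$\dot V=-\sum_{n\in\Gamma}f'(|u_n|)\,\dot u_n^2.\tag{5}$$
In particular, every trajectory is bounded if $C(a)\to\infty$ as $|a|\to\infty$. We consider only bounded trajectories and write $\Omega$ for the set of limit points of $u(t)$.

**Lemma 1.** *The set $\Omega$ is a compact connected set of fixed points on which $V$ is constant, and $\int_0^\infty\|\dot a\|^2dt<\infty$.*

*Proof.* Since $V\ge0$ is non-increasing, it is constant on $\Omega$. The integral is finite by (5). The vector field is locally Lipschitz, so $\Omega$ is compact, connected and invariant. Along a solution inside $\Omega$, (5) forces $a$ to be constant. Then $u$ solves $\dot u=-u+\text{const}$ and is bounded on $\mathbb R$, so it is constant. ∎

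### C. Passages

**Definition 1.** A **passage** is a set with more than one point that is the Hausdorff limit of arcs $u(J_k)$, where the $J_k$ are compact time intervals tending to infinity.

A passage is a compact connected subset of $\Omega$. If the trajectory does not converge, $\Omega$ itself is a passage.

Let $\bar u$ be a point of a passage $K$. Choose times in $J_k$ at which the state tends to $\bar u$, and follow the arcs forward or backward until they reach a small sphere around $\bar u$. A subsequence of these shorter arcs converges to a small passage that contains $\bar u$ and lies in $K$. We call this operation **shrinking** $K$.

**Definition 2.** A passage $K$ is **reduced** if every state that is non-constant on $K$ is non-constant on each passage inside $K$, and every node is of one of four kinds:

- **silent:** $|u_n|<\lambda$ on $K$;
- **linear:** $|u_n|>\lambda$ on $K$, and $T_\lambda$ is affine near $u_n(K)$;
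- **curved:** $|u_n|>\lambda$ and $T_\lambda''(u_n)\neq0$ on $K$, and $u_n$ is non-constant;
- **wild:** $u_n$ is constant on $K$, and $T_\lambda$ is not affine near that value.

A node that is not silent is **moving** if its state is non-constant on $K$, and **frozen** otherwise.

Every passage contains a reduced one. Indeed, take a passage inside it with the fewest non-constant states. The range of each such state is an interval, so it contains a point other than $\pm\lambda$ near which $T_\lambda$ is affine or $T_\lambda''\ne0$. Shrink at such a point for each of these nodes in turn. Further shrinking does not change the kinds.

Let $K$ be reduced, and link two non-silent nodes when $Q_{nm}\neq0$. A **cluster** is a connected component $G$ that contains a moving node. One exists by (4). Near $K$, the nodes of $G$ form an LCA on their own, whose objective $V_G$ is the restriction of $V$ to $\mathbb R^G$.

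A node with $|u_n|=\lambda$ on $K$ is wild, and near $K$ it may be active or inactive. For each possible active set $\Gamma\subset G$, the **branch** $F$ is the restriction of $V$ to $\mathbb R^\Gamma$. For a node at threshold, we continue $c$ smoothly across $0$ from its active side. We write $c_n$ for the resulting function at node $n$.

Each branch is smooth, the points of $K$ give critical points of it, and $\dot u_\Gamma=-\nabla F$ when the active set in $G$ is $\Gamma$. We identify points of $K$ with their outputs when convenient, and write
$$D_n=c_n''(a_n)>0,\qquad e_n=c_n'''(a_n),\qquad H=\nabla^2F=Q_{\Gamma\Gamma}+\operatorname{diag}(D_n).$$
Note that $e_n\ne0$ for curved nodes and $e_n=0$ for linear nodes.

## III. Convergence Results

To prove convergence, we show that no reduced passage exists. Section III-A does this for small networks and Section III-B for generic data.

### A. Networks with at Most Five Nodes

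**Theorem 1.** *Let $N\le5$. For every dictionary, every input and every activation function satisfying (3), each bounded trajectory of (2) converges to a fixed point.*

The proof is in Appendix A. It rests on five lemmas, the first four of which hold for every $N$. The first uses a conserved quantity, as does the last step in the proof of [8, Thm. 1].

**Lemma 2.** *Every cluster contains a curved node.*

*Proof.* Let $A$ and $I$ be its moving and frozen nodes, and suppose that all nodes of $A$ are linear. Take $\bar u,u'\in K$ with $w=a'_A-\bar a_A\neq0$. Subtracting their fixed point equations gives $H_{AA}w=0$ and $Q_{IA}w=0$. Hence, near $K$,
$$w^T\dot u_A=-w^T\big[H_{AA}(a_A-\bar a_A)+Q_{AI}(a_I-\bar a_I)\big]=0.$$
So $w^Tu_A$ is constant on the late arcs that define $K$, and therefore on $K$. But $w^T(u'_A-\bar u_A)=\sum_{n\in A}D_nw_n^2>0$. ∎

The next lemma is a form of the length argument of Łojasiewicz [10] and Kurdyka [11].

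**Definition 3.** A smooth function $F$ is **tame** at a critical point if there is an integrable $\mu:\mathbb R\to[0,\infty]$ such that $\mu(F)\|\nabla F\|\ge1$ at all nearby points where $\nabla F\ne0$.

**Lemma 3.** *There is no point of a reduced passage at which all branches of a cluster are tame.*

*Proof.* Shrink the passage at such a point, and let $\mu$ be the sum of the functions given by Definition 3. On the late intervals $J_k$, (5) gives
$$\|\dot a_G\|=O\big(\mu(V_G)\,|\dot V_G|\big),\qquad 0\le-\dot V_G\le-\dot V.$$
The length of $a_G(J_k)$ is thus at most a constant times the integral of $\mu$ over an interval whose length tends to zero. So $a_G$ is constant on the passage, although $G$ has a moving node. ∎

A function is *Morse–Bott* at a critical point if its critical set is locally a manifold whose tangent space is the kernel of the Hessian.

**Lemma 4.** *A smooth function $F$ is tame at a critical point in each of the following cases:*

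1. *$F$ is analytic there.*
2. *In some local coordinates $(x,z,s)$, with $x$ scalar or absent, $F=\phi(x)+q(z)$, where $\phi$ is smooth and $q$ is a nondegenerate quadratic form.*
3. *$F$ is Morse–Bott there.*
4. *$F=U+\phi(a_n)$, where $U$ is Morse–Bott there, $\phi$ is smooth, and some vector in $\ker\nabla^2U$ has a non-zero $n$th entry.*

*Proof.* Case 1 follows from the Łojasiewicz inequality $|F-F(\bar a)|^\theta=O(\|\nabla F\|)$, valid near a critical point $\bar a$ for some $\theta<1$ [10]. Cases 3 and 4 reduce to case 2 by the Morse lemma with parameters. In case 4, $x=a_n$ can be taken as one of the parameters.

In case 2, if $\phi''\neq0$ at the point, absorb $x$ into $z$. We may therefore assume $|\phi''|<1/2$ on a compact interval $X$, with $\phi$ constant if $x$ is absent. At a point where $F=v$,
$$\phi'(x)^2+|v-\phi(x)|=O(\|\nabla F\|^2).$$
Where $\phi\ne v$, the derivative of the left side is $\phi'(2\phi''\pm1)$. Its minimum on $X$ is thus attained at an endpoint, a zero of $\phi'$, or a solution of $\phi=v$. Let $E$ consist of the critical values and endpoint values of $\phi$. On a bounded range of $v$, we may take $\mu$ to be a multiple of
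$$\sum_{\phi(x)=v}|\phi'(x)|^{-1}+\operatorname{dist}(v,E)^{-1/2}.$$

Two critical points of $\phi$ satisfy $\phi(x)-\phi(x')=O(|x-x'|^3)$. As in [12], $E$ is therefore covered by $O(\delta^{-1/3})$ intervals of length $\delta$, and its $\delta$-neighborhood has measure $O(\delta^{2/3})$. So $E$ is null and the second term is integrable. The first has integral at most $|X|$ by change of variables. ∎

*Remark (kernels of dimension one).* If the Hessian has a one-dimensional kernel, the nearby critical points lie on a smooth curve. A connected set of such points with more than one element contains an arc of the curve, and the function is Morse–Bott at the interior points of that arc.

For a branch $F$, let $Z=\ker H$, and let $Z_0\subset Z$ consist of the vectors that vanish on the curved nodes. The space $Z_0$ is the same at all points of $K$, because $D_n$ is constant on $K$ for the other nodes.

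**Lemma 5.** *After shrinking $K$, the rank of $H$ is constant on $K$. At each point, some $\tau\in Z$ is non-zero exactly on the moving nodes, and*
$$\dim Z-\dim Z_0\le\tfrac12\,\#\{\text{curved nodes of the branch}\}.\tag{6}$$

*Proof.* Shrink at a point where the rank is largest. Then choose a smooth submanifold $\mathcal M\subset\mathbb R^\Gamma$ of least dimension that contains the outputs of some passage inside $K$, and replace $K$ by that passage. A smooth function that vanishes on $K$ has zero differential along $\mathcal M$ at each point of $K$. Otherwise, shrinking would lower the dimension.

For a moving node, Sard's theorem gives a regular value of $a_n|_{\mathcal M}$ in the interval $a_n(K)$. After more shrinking, each point of $K$ therefore has a tangent vector $\tau$ to $\mathcal M$ that is non-zero on all moving nodes. The preceding property gives $H\tau=0$, and $\tau_n=0$ on frozen nodes.

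Apply the same property to the Schur complement of a largest invertible principal block of $H$, which vanishes on $K$. Its derivative along $\tau$ is the restriction of $\partial_\tau H$ to $Z$, so
$$\sum_{n\text{ curved}}e_n\tau_nw_n^2=0\qquad(w\in Z).$$
Thus $Z/Z_0$ is a totally isotropic subspace for a nondegenerate quadratic form on the curved coordinates, which proves (6). ∎

The last lemma uses the size of the network. Its proof is in Appendix B.

**Lemma 6.** *A branch with at most five nodes, at most one of them wild, is tame at some point of $K$.*

### B. Generic Convergence at Every Size

**Theorem 2.** *Fix an activation function satisfying (3). All bounded trajectories of (2) converge:*

1. *for every dictionary and almost every input;*
2. *when $M\ge2$, for almost every dictionary in $(S^{M-1})^N$ and every input.*

Critical points need not be isolated in either case. For instance, suppose that $f(u)=u$ for large $u$ and that $\Phi$ is generic with $N>M$. Then every input has a continuum of critical points, namely the solutions of $\Phi a=y$ whose entries are all large.

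*Proof.* We use Sard's theorem in a form suggested by Mather's work on generic projections [13]. If $\Psi(\theta,\zeta)$ is a smooth map into $\mathbb R^p$, then for almost every $\theta$,
$$\operatorname{range}\partial_\theta\Psi\subset\operatorname{range}\partial_\zeta\Psi\quad\text{at every zero of }\Psi(\theta,\cdot).\tag{7}$$
To see this, consider each subset of the components of $\Psi$ and the manifold on which they vanish with independent differentials. Almost every $\theta$ is a regular value of the projections of all these manifolds. At a given zero, a maximal independent subset then gives (7).

Take $\Psi=(V(a^j)-V(a^0))_{j=1}^p$, where each $a^j$ ranges over the outputs with a prescribed sign pattern. There are countably many such maps, and they are smooth. At fixed points, their derivatives with respect to the $a^j$ vanish.

For part 1, take $\theta=y$ and $p=1$. Since $\partial_yV=r$, (7) says that fixed points with equal objective have equal residuals. By (4), each $u_n-T_\lambda(u_n)$ is then constant on $\Omega$. So no node can be curved, and Lemma 2 gives convergence.

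For part 2, take $\theta=\Phi$ and include $y$ in $\zeta$. We may assume that no two columns are parallel or orthogonal. The gradient of $V$ with respect to $\Phi_n$ on the sphere is $-a_nP_nr$, where $P_n=\mathrm{Id}-\Phi_n\Phi_n^T$. By (7), every affine relation among the residuals of points of $\Omega$ also holds among their vectors $a_nP_nr$. Hence there are affine maps $L_n$ such that, on $\Omega$,
$$a_nP_nr=L_n(r),\qquad n=1,\dots,N.\tag{8}$$

Let $Y\subset\mathbb C^N$ be the set of solutions $a$ of (8). We claim that each function $\Phi_j^Tr$ is finite-to-one on $Y\setminus\{r=0\}$.

If $\|r\|\to\infty$ along a sequence in $Y$, then $|a_n|\to\infty$ for some $n$ along a subsequence. By (8), $\|P_nr\|/\|r\|\to0$, so $|\Phi_j^Tr|/\|r\|\to|\Phi_j^T\Phi_n|\neq0$. Thus $r$ is bounded on each fiber of $\Phi_j^Tr$. A polynomial that is bounded on a complex algebraic set takes finitely many values, since its image is finite or cofinite. Finally, a non-zero $r$ is parallel to at most one column, so it determines $a$ through (8) and $\Phi a=y-r$. This proves the claim.

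Suppose that $K$ is a reduced passage. By Lemma 2 and (4), $r$ is non-constant on $K$, so we can shrink to make $r\ne0$. The claim and (4) show that no node is frozen. The claim also shows that the real points of $Y\setminus\{r=0\}$ form a semialgebraic set of dimension at most one.

After shrinking, the outputs on $K$ therefore form an analytic arc, and so do the states by (4). At a point where the moving states have non-zero derivatives, $T_\lambda=a_n\circ u_n^{-1}$ is analytic near each of them. The only branch of a cluster is then analytic, contrary to Lemmas 3 and 4. ∎

## IV. Non-Convergence with Six Nodes

We now show that Theorem 1 is sharp, and hence that the conjecture of [1] fails from six nodes on.

**Theorem 3.** *For every $N\ge6$ and $\delta>0$, there are an activation function satisfying (3), a dictionary with $\|\Phi^T\Phi-\mathrm{Id}\|\le\delta$, and an input for which (2) has a bounded trajectory whose outputs do not converge.*

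As in [9], the motion is driven by terms that vanish to infinite order. It is too slow to display in a simulation, so we construct it exactly. We prescribe the trajectory first and read two of the activation functions from it.

*Proof.* We begin with a network whose nodes have different activation functions:
$$\begin{aligned}
\dot u_1&=-u_1+a_2+a_3+a_5,&\qquad \dot u_2&=-u_2+a_1+a_4+a_6,\\
\dot u_3&=-u_3+a_1+a_4-a_5,& \dot u_4&=-u_4+a_2+a_3-a_6,\\
\dot u_5&=-u_5+a_1-a_3,& \dot u_6&=-u_6+a_2-a_4.
\end{aligned}\tag{9}$$
Its weight matrix $W$ is symmetric with zero diagonal, and $\|W\|\le3$. For $n\le4$, write $u_n=\alpha_n+\alpha_n^2$ with $\alpha_n\in[1,5]$. Set $a_n=\alpha_n$ for $n=1,3$, and $a_n=\alpha_n^2$ for $n=2,4$.

Let $x(t)\downarrow0$ solve $\dot x=-\vartheta(x)$, where $\vartheta(x)=e^{-1/x}$ and $x(0)$ is small. Call a smooth function of $x>0$ *moderate* if each derivative is $O(x^{-k})$ for some $k$, and *flat* if each derivative is $O(x^k)$ for every $k$. The time derivative of a moderate function is flat. Write $\equiv$ for equality up to a flat function.

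Define
$$m=3+\sin\log x,\qquad X=m+m^2+x^2,\qquad \tilde m=m-\dot X,\qquad \tilde x=\sqrt{X-\tilde m-\tilde m^2}.$$
Then $\tilde m\equiv m$ and $\tilde x\equiv x$. Set
$$\alpha_1=m+x,\quad\alpha_3=m-x,\quad\alpha_2=\tilde m+\tilde x,\quad\alpha_4=\tilde m-\tilde x.$$
We have $u_1+u_3=u_2+u_4=2X$. The sum of the equations for nodes 1 and 3 reduces to $\dot X=m-\tilde m$, which holds. The same is true for nodes 2 and 4. The first four equations are therefore satisfied if we define
$$a_5=\dot u_1+u_1-a_2-a_3\equiv2x,\qquad a_6=\dot u_2+u_2-a_1-a_4\equiv4mx.$$

Let $u_5,u_6$ solve the last two equations. Their inputs are $a_1-a_3=2x$ and $a_2-a_4\equiv4mx$. So, for $n=5,6$, the difference $h=u_n-a_n$ satisfies $\dot h=-h+g$ with $g$ flat.

We claim that $h$ is flat. Differentiating $k$ times with respect to $x$ gives
$$\frac{d}{dt}h^{(k)}=-(1-k\vartheta')h^{(k)}+g^{(k)}+\sum_{j=2}^k\binom kj\vartheta^{(j)}h^{(k+1-j)}.$$
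By induction, the terms after the first are $O(x^p)$ for every $p$. Since $\vartheta'\to0$ and $\dot x/x\to0$, the ratio $h^{(k)}/x^p$ stays bounded, which proves the claim.

Thus $u_5\equiv2x$ and $u_6\equiv4mx$. Since $(mx)'\ge3-\sqrt2$, both functions have derivative at least $1$ for small $x$, are comparable to $x$, and have moderate inverses. Hence $a_n-u_n$ is a flat function of $u_n$ for $n=5,6$. Extending it by zero to $u_n\le0$ defines smooth activation functions with positive derivative near $0$. After discarding an initial time interval, we have a bounded solution of (9) in which $a_1$ accumulates at every point of $[2,4]$.

It remains to put (9) in the form (2). Choose $\kappa\ge\max(4,3/\delta)$ and a large $\beta$. Use $u_n+2n\beta$ as states and $\kappa a_n+n\beta$ as outputs. The six activation functions become increasing arcs within bounded distance of the points $(2n\beta,n\beta)$. For large $\beta$, they can be joined into the graph of one function $f$ satisfying (3), with $f(u)=u-\lambda$ for large $u$.

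The new interconnection matrix is $Q=-W/\kappa$. The matrix $\Phi=(\mathrm{Id}+Q)^{1/2}$ has unit-norm columns and is invertible, so the constant term equals $\Phi^Ty$ for some $y$. For $N>6$, add orthogonal atoms. ∎

*Remark.* This last change of variables applies to any bounded trajectory of a Hopfield network $\dot u=-u+Wa+b$ with $W$ symmetric, zero diagonal, and smooth activation functions with positive derivative. Theorem 1 therefore holds for those networks too.

## V. Conclusion

For activation functions that are smooth above threshold, the smallest LCA with a bounded non-convergent trajectory has exactly six nodes. In larger networks, non-convergence requires both an exceptional dictionary and an exceptional input. In particular, once the activation function is fixed, a dictionary drawn from a density almost surely gives convergence for all inputs at once.

Our convergence proofs use derivatives of all orders. We have not determined the smallest non-convergent network when $f$ is merely differentiable. Theorem 3 shows that it has at most six nodes.

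## Appendix A: Proof of Theorem 1

Suppose that a bounded trajectory does not converge. Steps 1–4 apply to an arbitrary reduced passage $K$, and Step 5 combines them. Let $A$ and $I$ be the moving and frozen nodes of a cluster of $K$.

**Step 1: $K$ is a planar arc with three moving nodes.** If the cluster had at most one wild node, we could apply Lemma 6 to each branch in turn, shrinking each time. Tameness persists at nearby critical points, so this would contradict Lemma 3. Hence there are at least two wild nodes, and $|A|\le3$.

By Lemma 2, some $m\in A$ is curved. On $K$, the pair $(u_m,a_m)$ is an affine function of $a_A$ and traces an arc of non-zero curvature. So $a_A(K)$ does not lie in a line. On the other hand, $Q_{IA}a_A$ is constant on $K$ by (4), and $Q_{IA}\ne0$ because the cluster is connected.

It follows that $N=5$, $|A|=3$, both nodes of $I$ are wild, and
$$Q_{IA}=\tilde\ell\,\ell^T$$
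has rank one. Label the nodes so that $A=\{1,2,3\}$ and $I=\{4,5\}$.

The set $a_A(K)$ spans a plane $\Pi=\{\ell^Ta_A=\text{const}\}$, on which $(u_m,a_m)$ are affine coordinates. Thus $K$ is a smooth arc parametrized by $s=u_m$. Write $a_A=\gamma(s)$ and $u_A=\upsilon(s)$ on it, and shrink so that no entry of $\gamma'$ vanishes.

In Steps 2 and 3, $F(a_A)$ denotes the objective with $a_I$ held at its value $\bar a_I$ on $K$, and $H$ denotes its Hessian along $\gamma$. We have
$$\dot u_A=-\nabla F(a_A)-\rho(t)\ell,\qquad\rho=\tilde\ell^{\,T}(a_I-\bar a_I).\tag{10}$$
With $B=dH/ds=\operatorname{diag}(e_n\gamma_n')$,
$$\ell^T\gamma'=\ell^T\gamma''=0,\qquad H\gamma'=0,\qquad H\gamma''=-B\gamma'\neq0,\qquad\gamma'^T\upsilon'>0.\tag{11}$$
Near $K$, $\|\dot u_A\|=O(\|\dot a\|)$. By Lemma 1, the integral of $\|\dot u_A\|^2$ over late visits to this neighborhood tends to zero.

**Step 2: all three moving nodes are curved.** Suppose that node 3 is linear. Then $\partial_3F$ is affine, vanishes on $\Pi$, and has coefficient $D_3>0$ in $a_3$. Normalize $\ell_3=1$ and put $p=\ell^T(a_A-\bar a_A)$, where $\bar a_A\in\Pi$. Then
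$$F=\tfrac12D_3p^2+F_1(a_1,a_2).$$
Use coordinates $(s,\nu,p)$, where $a_1=\gamma_1(s)$ and $a_2=\gamma_2(s)+\nu$. The gradient of $F_1$ vanishes on $\nu=0$, and its Hessian there is non-zero by (11). By (10),
$$\partial_nF_1=-\dot u_n+\ell_n\dot u_3\qquad(n=1,2).$$
Hence $\nu=O(\|\dot u_A\|)$.

Consider the one-form $\omega=\gamma'(s)^Tdu_A$. Along the trajectory, (10) gives
$$\omega(\dot u_A)=-\partial_sF_1=O(\nu^2).$$
The form is positive on the tangent vector of $K$. On the surface $\nu=0$, it therefore has a local integrating factor: $g\omega=dL_0$, with $g(s,p)>0$. Off the surface,
$$g\omega=dL_0+L_1(s,p)\,d\nu+O(\nu)$$
for a smooth $L_1$. So $L=L_0+\nu L_1$ satisfies $dL=g\omega+O(\nu)$, and $\dot L=O(\|\dot u_A\|^2)$. After shrinking, $L$ must be constant on $K$. This is impossible, since $L$ is strictly increasing in $s$.

**Step 3: the arc can be crossed in only one direction.** Near an interior point of $K$, define $S(u_A)$ implicitly by
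$$\gamma'(S)^T\big(u_A-\upsilon(S)\big)=0.$$
Then $S=s$ on $K$. Put $z=a_A-\gamma(S)$. Taylor expansion, with (10) and (11), gives
$$\big(\gamma'^T\upsilon'+O(\|z\|)\big)\dot S=\gamma'^T\dot u_A=-\tfrac12z^TBz+O(\|z\|^3),\tag{12}$$
$$\gamma'^TBz=\gamma''^T\dot u_A+O(\|z\|^2),\qquad\upsilon'^Tz=O(\|z\|^2).\tag{13}$$

By Step 2, $B$ is invertible, and $\gamma'^TB\gamma'=0$ by (11). On the plane $\gamma'^TBz=0$, the form $z^TBz$ therefore has one sign and vanishes only on $\mathbb R\gamma'$. Since $\upsilon'^T\gamma'>0$, there are a sign $\sigma$ and positive constants $\kappa_1,\kappa_2$ such that, locally in $s$ and for all $z$,
$$-\sigma z^TBz\ge\kappa_1\|z\|^2-\kappa_2\big[(\gamma'^TBz)^2+(\upsilon'^Tz)^2\big].$$
Together with (12) and (13), this gives, near the chosen point,
$$\sigma\dot S\ge-\kappa_3\|\dot u_A\|^2.\tag{14}$$

**Step 4: the frozen values lie in nowhere dense sets.** Apply Lemma 5 to every branch. There are three curved nodes, so $\dim Z\le\dim Z_0+1$. If $Z_0=0$ for every branch, all branches are Morse–Bott at the interior points of the arc, contrary to Lemmas 3 and 4.

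So some branch has a non-zero kernel vector $w$ supported on $I$. Both of its entries are non-zero, because the diagonal of the Hessian is positive. The rows in $A$ give $\tilde\ell^{\,T}w=0$, which determines the direction of $w$. The rows in $I$ give
$$D_4=-Q_{45}w_5/w_4,\qquad D_5=-Q_{45}w_4/w_5.$$
These two numbers depend only on $Q$ and the pair $I$.

For $n\in I$, let $E_n$ be the boundary of the closed set
$$\{u:|u|\ge\lambda,\ f'(|u|)=1/D_n\}.$$
It is closed and nowhere dense. Since node $n$ is wild, its value on $K$ lies in $E_n$.

**Step 5: the arc must be crossed in both directions.** We first show that all reduced passages have the same frozen pair. Suppose another one has $I'\neq I$. By Step 1, the block of $Q$ joining $I'$ to its complement has rank one. After relabeling, $I'=\{1,2\}$ or $I'=\{3,4\}$. Also $(\ell_1,\ell_2)\ne0$, because $a_3$ moves on $K$.

- If $I'=\{1,2\}$, the block $Q_{\{3,4,5\},\{1,2\}}$ has rank one, and one of its rows is a non-zero multiple of $(\ell_1,\ell_2)$.
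- If $I'=\{3,4\}$, the block $Q_{\{3,4\},\{1,2,5\}}$ has rank one. Its second row $(\tilde\ell_4\ell_1,\tilde\ell_4\ell_2,Q_{45})$ is non-zero, because node 4 is not isolated.

In both cases, $(Q_{31},Q_{32})$ is a multiple of $(\ell_1,\ell_2)$. By (4), $u_3$ is then an affine function of $a_3$ on $K$, contrary to Step 2.

Every point of $\Omega$ is arbitrarily close to a reduced passage. By Step 4, $u_n(\Omega)\subset E_n$ for $n=4,5$. Since $\Omega$ is connected, $u_4$ and $u_5$ are constant on it. By (4), $a_A(\Omega)\subset\Pi$. The coordinates $(u_m,a_m)$ on $\Pi$ satisfy $a_m=T_\lambda(u_m)$ on $\Omega$, so $u_m$ is injective on $\Omega$.

Choose a short interval $[s_1,s_2]$ around the parameter of the point used in Step 3. The state $u_m(t)$ has limit points on both sides of this interval, so it crosses the interval infinitely often in each direction. By injectivity and compactness, the late crossings take place in the neighborhood where (14) holds. During them, $S$ changes by $\pm(s_2-s_1)+o(1)$, and both signs occur. Integrating (14) gives a contradiction. ∎

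## Appendix B: Proof of Lemma 6

We shrink $K$ as in Lemma 5, and again whenever needed. If there is a wild node, call it node 5. Let $U$ be obtained from $F$ by replacing $c_5$ with its quadratic Taylor polynomial at the frozen value. If there is no wild node, set $U=F$. Thus $F=U+\phi(a_5)$, and $F$ and $U$ have the same gradient and Hessian on $K$. By (6), $\dim Z-\dim Z_0\le2$.

**Step 1: the case $\dim Z-\dim Z_0\le1$.** For $w\in Z_0$, the directional derivative $\partial_wU$ is affine, with zero value and gradient on $K$. So $U$ is locally invariant under translation by $Z_0$.

On the quotient by $Z_0$, its Hessian has a kernel of dimension zero or one. In the second case there is a curved node, so the image of $K$ has more than one point. By the remark after Lemma 4, $U$ is Morse–Bott at some point of $K$.

If some $w\in Z_0$ is non-zero at a wild node, Lemma 4(4) applies. Otherwise, $F$ itself is invariant under $Z_0$, and the same argument shows that $F$ is Morse–Bott at some point of $K$.

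**Step 2: reduction to a flat gradient.** In the remaining case, (6) shows that at least four nodes are curved. No kernel vector is supported on a single node, so $Z_0=0$ and $\dim Z=2$. The Morse lemma with parameters gives local coordinates in which
$$F=R(x_1,x_2)+q(z),$$
with $q$ nondegenerate.

Suppose that some derivative of $R$ of positive order is non-zero somewhere on $K$, and let $k\ge2$ be the least such order. Then a derivative of order $k-1$ vanishes on $K$ and has non-zero gradient at one of its points. After shrinking there, the image of $K$ is a smooth arc.

Near an interior point, write the arc as $x=0$. Then $R$ is a constant plus $x^k$ times a non-vanishing function. Rescaling $x$ turns this term into $\pm x^k$, and Lemma 4(2) applies.

We may therefore assume that, on the surface $\Sigma=\{z=0\}$, the gradient $\nabla F$ vanishes to infinite order at every point of $K$. Write $\equiv$ for equality on $\Sigma$ up to such functions. For coordinates on $\Sigma$, put $w^i=\partial_ia$. Differentiating $\nabla F\equiv0$ gives $Hw^i\equiv0$. Differentiating again and multiplying by $w^k$ gives
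$$\sum_ne_nw_n^iw_n^jw_n^k\equiv0.\tag{15}$$
At each point of $K$, regard the coordinates $w\mapsto w_n$ as linear forms on the plane $Z$. By (15), $\sum_ne_nw_n^3=0$.

**Step 3: at most four directions.** Suppose that, at each point of $K$, the non-zero forms fall into at most four classes of proportional forms. The cubes of up to four pairwise independent binary forms are linearly independent. So the sum of $e_nw_n^3$ vanishes within each class.

A wild node cannot share a class with a curved node, since its form vanishes at $\tau$. Linear nodes contribute nothing to the sum. Hence a class with one curved node contains at least two. The forms of the curved nodes span the dual of $Z$, so these nodes form exactly two classes. After shrinking, the partition is constant on $K$. Label it so that one class is $\{1,2\}$ and the other contains $\{3,4\}$.

Let $w\in Z$ be a non-zero vector that vanishes on the second class. Then $w_1\ne0$. The direction of $w$ is non-constant on every passage inside $K$. Otherwise, the first row of $Hw=0$ would make $D_1$ constant, although node 1 is curved.

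Suppose first that $w$ is supported on $\{1,2\}$ throughout $K$. Using two independent values of $w$, we see that nodes 1 and 2 have no links to the other nodes of the branch. So $F=F_1+F_2$ in separate variables. Each summand has a one-dimensional Hessian kernel, spanned by its part of $\tau$. By the remark after Lemma 4, both are Morse–Bott after shrinking, and so is $F$.

Otherwise, shrink so that $w_5\ne0$. Node 5 is then linear or wild, so the block $H_{\{3,4,5\},\{1,2,5\}}$ is constant on $K$. It annihilates two independent vectors, and thus has rank one. Therefore
$$H_{nm}=H_{n5}H_{5m}/D_5\qquad(n=3,4,\ m=1,2).$$
Completing the square in $a_5$ gives
$$U=\frac{(\partial_5U)^2}{2D_5}+F_1(a_1,a_2)+F_2(a_3,a_4).$$
As before, $F_1$ and $F_2$ are Morse–Bott after shrinking, and so is $U$. Since $w_5\neq0$, Lemma 4(4) applies.

**Step 4: five directions.** It remains to treat five pairwise independent forms, a condition that persists after shrinking. Such surfaces of fixed points do occur. On a cycle of five nodes, the equations
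$$a_{n-1}+a_{n+1}=\log(1+e^{a_n})$$
have a surface of solutions, because the Lyness recurrence has period five [14]. We show that this case forces analyticity, by repeated differentiation as in web geometry [15].

Use $(a_1,a_2)$ as coordinates on $\Sigma$. On $K$, the last three columns of $H$ form a basis of its range, so the corresponding principal block is invertible. Hence $Hw^i\equiv0$ expresses $w^i$, up to $\equiv$, as a rational function of $D=(D_n)$. Since $\partial_lD_n=e_nw_n^l$, differentiating (15) gives
$$\sum_nc_n^{(4)}w_n^iw_n^jw_n^kw_n^l\equiv\text{a rational function of }(D,e).$$
These are five equations for the five numbers $c_n^{(4)}$. Their matrix is a homogeneous Vandermonde matrix, invertible because the forms are pairwise independent. So each $c_n^{(4)}$ is, up to $\equiv$, a rational function of $(D,e)$ with no pole on $K$.

After shrinking, choose a constant direction $\partial$ in the $(a_1,a_2)$-plane such that $\partial a_n\neq0$ on $K$ for every $n$. The vector $Y=(a,D,e)$ then satisfies
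$$\partial Y\equiv\mathcal F(Y),$$
where $\mathcal F$ is analytic near the compact set $Y(K)$.

At each point of $K$, the Taylor series of $Y$ in this direction is therefore that of an analytic solution $(\hat a,\hat D,\hat e)$ of the same ordinary differential equation. The Taylor series of $c_n''$ is that of $\hat D_n\circ\hat a_n^{-1}$. By compactness, these functions are holomorphic and uniformly bounded on discs of a fixed radius. Cauchy's estimates give a constant $\kappa$ such that
$$|c_n^{(k)}(a_n)|\le\kappa^kk!\qquad(k\ge2)$$
throughout $K$.

For a moving node, this bound holds on an interval, so $c_n$ is analytic in its interior. For a wild node, it shows that the Taylor series converges. Shrink to a point where every moving output lies in such an interior. Let $\hat U$ be $F$ with the function of the wild node, if there is one, replaced by the sum of its Taylor series.

The function $\hat U$ is analytic and has the same Taylor series as $F$. The analytic surface
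$$\partial_3\hat U=\partial_4\hat U=\partial_5\hat U=0$$
has contact of infinite order with $\Sigma$. On it, $\nabla\hat U$ vanishes to infinite order and hence identically. So $\hat U$ is Morse–Bott. The difference $F-\hat U$ depends only on $a_5$, and the form $w_5$ is non-zero on $Z$. Lemma 4(4) completes the proof. ∎
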